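# Fixed-Charge Transportation with Product Blending: A Short Proof of the Facet Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papageorgiou, Toriello, Nemhauser, and Savelsbergh found two exponential classes of facets for the uncapacitated single-consumer fixed-charge transportation polytope with one blending constraint. We give a short, self-contained proof of their result under their assumptions: the purity differences of the suppliers are distinct and nonzero, and both signs occur. The two classes are instances of one inequality. A single formula for its slack proves validity and identifies the tight solutions, which form a block triangular system. The argument also shows that the exceptional cases in the original theorems are exactly the non-facets. Finally, we recover in a few lines each their convex hull descriptions for one good supplier and for one bad supplier.

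## 1 Introduction and Problem Statement

A refinery or chemical plant can often accept material that is below specification, provided that it is mixed with enough material of higher quality. If each supply route also carries a set-up cost, the choice of routes and the choice of the mixture must be made together. The *fixed-charge transportation problem with product blending* (FCTPwB) of Papageorgiou, Toriello, Nemhauser, and Savelsbergh [7] models this decision.

In the FCTPwB, suppliers ship a product to consumers over the arcs of a bipartite graph, and every open arc incurs a fixed cost. Each consumer requires the average quality of its deliveries to reach a given level. For one consumer, let $x_t$ be the amount received from supplier $t$, and let the *purity difference* $p_t$ be the quality of that supplier minus the required level. The requirement is then the linear constraint $\sum_t p_tx_t\ge 0$.

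Without blending, polyhedral work on fixed charges includes the flow cover inequalities of Padberg, Van Roy, and Wolsey [6] and the extended formulations on trees of Angulo and Van Vyve [1]. D'Ambrosio, Linderoth, and Luedtke [3] derive valid inequalities for the related pooling problem with binary variables. The closest work is [7] itself. Its main result, Theorems 1 and 2, gives two classes of facets for the uncapacitated single-consumer model. Its Theorems 3 and 4 give the convex hull when only one purity difference is positive or only one is negative. We know of no later proofs of these statements.

Our contribution is a simpler proof of all four theorems, whose numbers we retain. No result of [7] is assumed. In Section 2, we write both facet classes as one inequality and prove Theorems 1 and 2 together. We then compare the argument with the original one. In Section 3, we prove Theorems 3 and 4 by an explicit decomposition. Section 4 records what remains open.

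## 2 The Single-Consumer Model without Capacities

We work in the setting of [7]. The set $S=\{1,\dots,m\}$ is partitioned into the *good* suppliers $S^+=\{1,\dots,m_+\}$ and the *bad* suppliers $S^-=\{m_++1,\dots,m\}$, both nonempty. Write $q_i=p_i$ for $i\in S^+$ and $r_k=-p_k$ for $k\in S^-$, and assume
$$q_1>\dots>q_{m_+}>0,\qquad 0<r_{m_++1}<\dots<r_m .$$
Let $X$ be the set of $(\mathbf x,\mathbf y)\in\mathbb R^m_+\times\{0,1\}^m$ with
$$\sum_{i\in S^+}q_ix_i-\sum_{k\in S^-}r_kx_k\ge0, \tag{1a}$$
$$\sum_{t\in S}x_t\le 1, \tag{1b}$$
$$x_t\le y_t,\qquad\forall\,t\in S. \tag{1c}$$
We usually describe a point by its flows $x_t$ and its unused capacities $z_t:=y_t-x_t$.

### 2.1 Generators

We call the following vectors *generators*. Each is given by its nonzero $(\mathbf x,\mathbf z)$-coordinates.

| Generator | Indices | Nonzero coordinates |
|---|---|---|
| pure, $\mathbf a_i$ | $i\in S^+$ | $x_i=1$ |
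| idle, $\mathbf o_t$ | $t\in S$ | $z_t=1$ |
| blend, $\mathbf b_{ik}$ | $i\in S^+,\ k\in S^-$ | $x_k=z_i=1,\quad x_i=z_k=r_k/q_i$ |

A generator *involves* the suppliers in its subscript. In a pure or blend generator, $y_t$ equals the total flow for each supplier $t$ involved, so dividing by the total flow gives a point of $X$. The idle generators and the origin also lie in $X$. Since the generators span $\mathbb R^{2m}$, the set $\operatorname{conv}(X)$ is full-dimensional.

**Proposition 1** *Every point of $\operatorname{conv}(X)$ is a nonnegative combination of generators.*

**Proof** It suffices to treat $(\mathbf x,\mathbf y)\in X$. While some bad supplier $k$ has positive flow, (1a) provides a good supplier $i$ with positive flow. Subtract the largest multiple of the flow of $\mathbf b_{ik}$ that leaves all flows nonnegative. This preserves (1a) and makes another flow zero. When no bad flow remains, remove the rest with pure generators.

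The multiples used add up to a point $(\mathbf x,\mathbf y')$ with $y'_t\le\sum_s x_s\le1$, and with $y'_t=0$ whenever $x_t=0$. Hence $\mathbf y'\le\mathbf y$, and idle generators supply the difference. □

Thus a linear form $L$ that is nonnegative on the generators gives a valid inequality $L\ge0$. Call a generator *tight* if $L$ vanishes on it. The face $L=0$ contains the origin and a positive multiple of each tight generator, and by Proposition 1 it lies in their span. So *the dimension of the face is the rank of the tight generators*.

### 2.2 The Two Facet Classes

The next two theorems are the main result of [7], with the necessity of the facet conditions made explicit.

**Theorem 1** (Lifted Blending Facets) *For $T\subseteq S^+$ and $l\in S^-$, the inequality*
$$\sum_{i\in T}x_i+\sum_{k\in S^-}\min\Big\{1,\frac{r_k}{r_l}\Big\}x_k\le\sum_{i\in S^+\setminus T}\frac{q_i}{r_l}x_i+\sum_{i\in T}y_i \tag{2}$$
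*is valid for $\operatorname{conv}(X)$. It fails to define a facet exactly when (a) $T=\emptyset$ and $l<m$, or (b) $T=S^+$ and $l>m_++1$.*

**Theorem 2** (Lifted Variable Upper Bound Facets) *Let $j\in S^+$, $l\in S^-$, $T^+\subseteq S^+_{j-1}:=\{1,\dots,j-1\}$, and $T^-\subseteq\{k\in S^-:k<l\}$. The inequality*
$$\sum_{i\in T^+}\frac{r_l(q_i-q_j)}{q_i}x_i+\sum_{k\in T^-\cup\{l\}}(q_j+r_k)x_k\le\sum_{k\in T^-\cup\{l\}}q_jy_k+\sum_{i\in S^+_{j-1}\setminus T^+}(q_i-q_j)x_i+\sum_{i\in T^+}\frac{r_l(q_i-q_j)}{q_i}y_i \tag{3}$$
*is valid for $\operatorname{conv}(X)$. It fails to define a facet exactly when $T^+=S^+_{j-1}$ and $T^-\ne\emptyset$.*

The two classes differ essentially in the value of a quality threshold $\theta$, which is $0$ in (2) and $q_j$ in (3). The following statement contains both.

**Proposition 2** *Let $\theta\in\{0,q_1,\dots,q_{m_+}\}$ and $G=\{i\in S^+:q_i>\theta\}$. Let $T\subseteq G$ and $l\in K\subseteq S^-$, with $K=S^-$ if $\theta=0$. Put $h_i=r_lz_i$ for $i\in T$ and $h_i=q_ix_i$ for $i\in G\setminus T$. Then*
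$$L:=\sum_{i\in G}\Big(1-\frac{\theta}{q_i}\Big)h_i-\sum_{k\in K}\min\{r_k,r_l\}\Big(x_k-\frac{\theta}{r_k}z_k\Big)\ \ge\ 0 \tag{4}$$
*is valid for $\operatorname{conv}(X)$. It fails to define a facet exactly when (a) $T=\emptyset$ and $l<\max K$, or (b) $T=G$ and $l>\min K$.*

**Example.** Take the instance $\mathbf p=(11,7,-3,-5)$ of [7], and let $\theta=7$, $T=\{1\}$, $l=3$, and $K=\{3,4\}$. Multiplied by 55, inequality (4) reads
$$60x_1+550x_3+396x_4\le60y_1+385y_3+231y_4 .$$
This is one of the three facets that [7] lists as lying outside both classes. The proof below certifies it with the seven tight generators $\mathbf a_2,\mathbf o_2;\ \mathbf b_{23};\ \mathbf b_{13},\mathbf a_1;\ \mathbf b_{24},\mathbf b_{14}$. Each group involves one new supplier.

**Proof of Proposition 2:** *Validity.* The coefficients of $x_i$ for $i\in S^+$ and of $z_t$ for $t\in S$ are nonnegative in $L$, so $L\ge0$ on pure and idle generators. Let $\sigma_k=\min\{r_k,r_l\}$ for $k\in K$, and $\sigma_k=0$ otherwise. On $\mathbf b_{ik}$ we have $z_i=1$, $q_ix_i=r_k$, and $x_k-\theta z_k/r_k=1-\theta/q_i$. Therefore
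$$L(\mathbf b_{ik})=\Big|1-\frac{\theta}{q_i}\Big|\cdot\begin{cases}r_l-\sigma_k,& i\in T,\\ r_k-\sigma_k,& i\in G\setminus T,\\ \sigma_k,& i\in S^+\setminus G,\end{cases} \tag{5}$$
which is nonnegative.

*Tight generators.* Every bad supplier $k$ is involved in a tight generator $\mathbf c_k$, namely $\mathbf c_k=\mathbf o_k$ if $\theta=0$, and $\mathbf c_k=\mathbf b_{jk}$ if $\theta=q_j$. If $k\notin K$, then $\theta>0$ and $\mathbf o_k$ is a second one. If $k\in K$, then by (5) and $L(\mathbf o_k)=\theta\sigma_k/r_k$, the other tight generators involving $k$ are exactly the $\mathbf b_{ik}$ with
$$i\in G\setminus T\ \text{ if } k<l,\qquad i\in G\ \text{ if } k=l,\qquad i\in T\ \text{ if } k>l .$$
So (a) or (b) holds precisely when some bad supplier $k\ne l$ has no second tight generator.

*Rank.* If there is such a $k$, every tight generator satisfies $r_kx_k=\theta z_k$. This equation is independent of $L=0$, which contains $x_l$. The rank is then at most $2m-2$, and (4) is not a facet.

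Otherwise, assign tight generators to the suppliers in the following order.

| Supplier | Tight generators |
|---|---|
| each $i\in S^+\setminus G$ | $\mathbf a_i$ and $\mathbf o_i$ |
| $l$ | $\mathbf c_l$ |
| each $i\in G$ | $\mathbf b_{il}$, together with $\mathbf a_i$ if $i\in T$ or $\mathbf o_i$ if $i\notin T$ |
| each $k\in S^-\setminus\{l\}$ | $\mathbf c_k$ and a second tight generator involving $k$ |

Each generator involves only its own supplier and suppliers from earlier rows, so these $2m-1$ vectors form a block triangular matrix. Distinct generators involving a supplier $t$ have nonzero, nonparallel projections onto the $(x_t,z_t)$-plane, because their ratios $x_t:z_t$ differ. Every diagonal block therefore has full row rank. The vectors are linearly independent, and (4) is a facet. □

**Proof of Theorems 1 and 2:** For $\theta=0$ we have $G=S^+$ and $K=S^-$. Then (4) divided by $r_l$ is (2), and the two exceptions are those of Theorem 1.

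For $\theta=q_j$ we have $G=S^+_{j-1}$. Taking $T=T^+$ and $K=T^-\cup\{l\}$ turns (4) into (3). Since $l=\max K$, exception (a) cannot occur, and (b) says that $T^+=S^+_{j-1}$ and $T^-\neq\emptyset$. □

### 2.3 Relation to the Original Proof

In [7], each class has its own case analysis for validity and its own list of tight points. The two lists consist of six and seven families, and their affine independence is left to the reader. The exceptional cases are stated without a proof that they fail to be facets.

Up to scaling, our generators are among the extreme points described in [7, Proposition 1], and our tight generators are essentially the points on those lists. The substitution $z_t=y_t-x_t$ is standard in the derivation of cutting planes; see, e.g., Marchand and Wolsey [5]. The simplification comes from the common form (4) and its slack formula (5). That formula replaces both validity arguments, and it determines the tight generators and the exceptions. One ordering of the suppliers then proves independence for both classes, with no elimination to carry out.

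## 3 Special Cases: A Single Good or a Single Bad Supplier

The convex hull theorems follow from a converse to Proposition 1, in the spirit of Balas's disjunctive formulations [2]. The variable $w_{ik}$ below is the amount of flow from bad supplier $k$ that is blended with good supplier $i$.

**Proposition 3** *A point $(\mathbf x,\mathbf y)$ with $\sum_tx_t\le1$ and $\mathbf y\le\mathbf 1$ lies in $\operatorname{conv}(X)$ if and only if there are $w_{ik}\ge0$ such that, for all $i\in S^+$ and $k\in S^-$,*
$$\sum_{i}w_{ik}=x_k,\qquad\sum_{k}\frac{r_k}{q_i}w_{ik}\le x_i,\qquad\sum_{k}w_{ik}\le z_i,\qquad\sum_{i}\frac{r_k}{q_i}w_{ik}\le z_k. \tag{6}$$

**Proof** Conditions (6) say that subtracting $\sum w_{ik}\mathbf b_{ik}$ from the point leaves a nonnegative combination of pure and idle generators. Necessity is therefore Proposition 1.

For sufficiency, drop the idle generators to obtain a point $(\mathbf x,\mathbf y')$ with $\mathbf y'\le\mathbf y$. Scale the other generators to total flow one, so that they lie in $X$. Their weights then sum to $\sum_tx_t\le1$, and putting the remaining weight on the origin shows that $(\mathbf x,\mathbf y')\in\operatorname{conv}(X)$. The affine map that resets $y_t$ to 1 sends $X$, and hence $\operatorname{conv}(X)$, into itself. By convexity, we may raise each $y'_t$ in turn to $y_t$. □

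### 3.1 A Single Good Supplier

**Theorem 3** *If $S^+=\{1\}$, then $\operatorname{conv}(X)$ is the set of $(\mathbf x,\mathbf y)\in\mathbb R^m_+\times[0,1]^m$ satisfying (1a) and*
$$\sum_{t\in S}x_t\le y_1,\qquad x_k\le\frac{q_1}{q_1+r_k}y_k,\quad\forall\,k\in S^-. \tag{7}$$

**Proof** Inequalities (7) are valid, being (2) with $T=\{1\}$ and $l=2$, and (3) with $j=1$, $l=k$, and $T^-=\emptyset$. Conversely, a point of the stated set has $\sum_tx_t\le y_1\le1$. With $w_{1k}=x_k$, the three inequalities in (6) are exactly (1a) and (7), so Proposition 3 applies. □

### 3.2 A Single Bad Supplier

Here (6) is a continuous knapsack problem, and we solve it by Dantzig's greedy rule [4]. This replaces the case analysis over objective functions in the appendix of [7].

**Theorem 4** *If $S^-=\{m\}$, then $\operatorname{conv}(X)$ is the set of $(\mathbf x,\mathbf y)\in\mathbb R^m_+\times[0,1]^m$ satisfying (1b), $x_i\le y_i$ for $i\in S^+$, and all inequalities (2) and (3).*

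**Proof** All these constraints are valid. Conversely, take a point that satisfies them, and let $u_i=\min\{z_i,\ q_ix_i/r_m\}\ge0$ for $i\in S^+$. As $K=\{m\}$ is forced, (2) and (3) comprise all the inequalities (4). Choosing $T=\{i\in G:u_i=z_i\}$ makes $h_i=r_mu_i$ for all $i\in G$, so
$$x_m-\frac{\theta}{r_m}z_m\le\sum_{i:\,q_i>\theta}\Big(1-\frac{\theta}{q_i}\Big)u_i,\qquad\forall\,\theta\in\{0,q_1,\dots,q_{m-1}\}. \tag{8}$$

With $\theta=0$, this gives $x_m\le\sum_iu_i$. Let $j\in S^+$ be the first index with $u_1+\dots+u_j\ge x_m$. Set $w_{im}=u_i$ for $i<j$, $w_{jm}=x_m-\sum_{i<j}u_i$, and $w_{im}=0$ for $i>j$. Then $0\le w_{im}\le u_i$ and $\sum_iw_{im}=x_m$, which gives the first three conditions in (6).

With $\theta=q_j$, inequality (8) becomes
$$x_m-\frac{q_j}{r_m}z_m\le\sum_{i\in S^+}\Big(1-\frac{q_j}{q_i}\Big)w_{im}=x_m-q_j\sum_{i\in S^+}\frac{w_{im}}{q_i},$$
which is the fourth condition. Proposition 3 completes the proof. □

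## 4 Future Research

Proposition 3 describes $\operatorname{conv}(X)$ for any numbers of good and bad suppliers, using $|S^+||S^-|$ additional variables. We have not determined the projection of this system in general. Family (4) does not suffice. The other two additional facets in the example of [7] involve both good suppliers as well as the $y$-variable of a bad supplier, and no inequality (4) for that instance does so. It would also be useful to know whether a similar decomposition exists when the arcs have capacities.

## References

[1] G. Angulo and M. Van Vyve. Fixed-charge transportation problems on trees. arXiv:1511.08179, 2015.

[2] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[3] C. D'Ambrosio, J. Linderoth, and J. Luedtke. Valid inequalities for the pooling problem with binary variables. In *Integer Programming and Combinatorial Optimization (IPCO 2011)*, pages 117–129, 2011.

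[4] G. B. Dantzig. Discrete-variable extremum problems. *Operations Research*, 5(2), 1957.

[5] H. Marchand and L. A. Wolsey. Aggregation and mixed integer rounding to solve MIPs. *Operations Research*, 49(3):363–371, 2001.

[6] M. W. Padberg, T. J. Van Roy, and L. A. Wolsey. Valid linear inequalities for fixed charge problems. *Operations Research*, 33(4):842–861, 1985.

[7] D. J. Papageorgiou, A. Toriello, G. L. Nemhauser, and M. W. P. Savelsbergh. Fixed-charge transportation with product blending. *Transportation Science*, 46(2), 2012. doi:10.1287/trsc.1110.0381. Statement numbers and comparisons refer to the manuscript of January 18, 2011.
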